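# On the Least Mean Square Error of Localization with Censored, Noise Free Binary Detectors: A Dense Network Bound and the Exact High Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target in $l$ dimensional space is to be located from the positions of the $n$ randomly scattered sensors that lie within distance $R$ of it. The center of mass of the possible target region has the least worst case mean square error (MSE), but the Cramér–Rao bound says nothing about the size of this error. It is proven that for fixed $l\ge2$ and $n\to\infty$ the least MSE is asymptotic to $\kappa_lR^2/n^2$, where $\kappa_l>12l/\pi^2$, $\kappa_2>2.92$ and $\kappa_3>4.07$. As $l\to\infty$, the least MSE is determined up to a factor $1+o(1)$, uniformly over all $n\ge1$, by one scalar equation. This shows that the bound on $\kappa_l$ is within one percent of the truth for large $l$. In the same limit, not knowing $R$ costs nothing. In contrast, the center of the minimum enclosing circle, which has been recommended for unknown $R$, is strictly sub-optimum as $l\to\infty$ whenever $l/n$ has a finite limit. Its excess MSE is about 28% when that limit is zero.

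| Symbol | Meaning |
|---|---|
| $l$, $n$ | Dimension of the space, number of detecting sensors |
| $z_{\rm T}$, $\mathbf Z=(z_1,\dots,z_n)$ | Target location, locations of detecting sensors |
| $\mathcal B_R(z)$ | Ball of radius $R$ around $z$; $\mathcal B(z)=\mathcal B_1(z)$, $\mathcal B=\mathcal B(0)$ |
| $\mathcal T(\mathbf Z,R)$ | Possible target region $\bigcap_i\mathcal B_R(z_i)$ |
| $\mathcal A(K)$, $CM(K)$ | Volume and center of mass of $K$ |
| $\Sigma(K)$, $Q(K)$ | Covariance matrix of the uniform law on $K$, and its trace |
| $\Vert\cdot\Vert_F$ | Frobenius norm |
| $\hat c$, $\hat r$ | Center and radius of the minimum enclosing circle or ball (MEC) |
| $q_n$, $q_n^{\rm u}$ | Least worst case MSE divided by $R^2$, for known and unknown $R$ |
| $\sigma$ | Uniform probability measure on the unit sphere |
| $G$, $\phi$, $\Phi$ | A standard normal variable, its density and distribution function |
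| $h$, $J$ | $h=\phi/(1-\Phi)$ and $J=E\,h(G)\approx0.903$ |

## I. Introduction

Binary detectors offer an inexpensive way to locate a transmitter. With isotropic propagation and no noise, a sensor detects the target exactly when it lies within a certain radius. The order of the resolution of such networks was found in [3]. Shoari and Seyedi [1] studied the censored network, in which only the detecting sensors report. They showed that the center of mass of the possible target region has minimum variance among the estimators that shift with the data (see also [2]). It is Pitman's estimator [4] for this model.

Because the Cramér–Rao bound is unavailable, the errors in [1] are evaluated by simulation in the plane. On that evidence the center of the MEC is recommended when the radius is unknown. This leaves open how small the best error is, and how far the recommendation can be improved.

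Several related facts are known. In a fixed dimension, the rescaled possible target region converges to a Poisson polytope [5], [6], and limit laws for the MEC have recently been obtained [7], [8]. The order of the worst case error over similar polytopes is found in [9]. Upper bounds for high dimensional location models, in terms of a smoothed Fisher information, are given in [10].

The closest exact results concern regression. A fixed point equation of the type found below describes optimal M-estimation [11] and Bayes estimation in generalized linear models [12]. The constant $J$, and the constant that we obtain for the MEC, also govern the learning curves of the Bayes and maximal stability perceptrons [13], [14]. The form of our high dimensional answers can be anticipated from these works. However, they treat linear measurements with $n$ proportional to $l$. They cover neither the present model nor a dense network, in which $n/l$ may grow arbitrarily fast.

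In this paper we first derive an exact identity for the effect of one sensor placed on the detection boundary. Its flat limit is a counterpart of Amari's law for the information gained from one example [15]. We then treat two cases: I) for a known radius, we prove a dense network lower bound in every fixed dimension and find the exact error as $l\to\infty$, uniformly in $n$; and II) for an unknown radius, we show that as $l\to\infty$ the same error is attainable, and we compute the loss of the MEC when $l/n$ has a finite limit.

Section II formulates the problem, and Section III studies the possible target region. Section IV contains the results on the least MSE. Section V treats sub-optimum estimators, Section VI lists numerical values, and Section VII concludes.

## II. Problem Formulation

Sensors are scattered independently and uniformly over a large region. We condition on the number $n\ge1$ of detecting sensors, so that $z_1,\dots,z_n$ are independent and uniform on $\mathcal B_R(z_{\rm T})$. Edge effects are ignored by letting $z_{\rm T}$ range over $\mathbb R^l$. We take $l\ge2$ and define
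$$q_n=\inf_g\sup_{z_{\rm T}}\frac{E|g(\mathbf Z,R)-z_{\rm T}|^2}{R^2},\qquad q_n^{\rm u}=\inf_g\sup_{z_{\rm T},R}\frac{E|g(\mathbf Z)-z_{\rm T}|^2}{R^2}\ \ge q_n .$$
The infima are over all estimators, biased or not. In the proofs we set $R=1$ and write
$$\mathcal T=\mathcal T(\mathbf Z,1),\quad c_n=CM(\mathcal T),\quad K_n=\mathcal T-c_n,\quad \Sigma_n=\Sigma(K_n),\quad Q_n=Q(K_n),\quad S_n=n\sqrt{Q_n/l}.$$

Call the differences $z_i-z_1$ the *configuration*. The likelihood is proportional to $\mathbf 1_{z_{\rm T}\in\mathcal T}$. Hence, given the configuration, $y=z_{\rm T}-c_n$ is uniform on $K_n$. For every estimator $g$ that shifts with the data,
$$E\big[\,|g-z_{\rm T}|^2\ \big|\ \text{configuration}\big]=Q_n+|g-c_n|^2. \tag{1}$$

It is classical that $c_n$ is minimax, that is,
$$q_n=E|c_n-z_{\rm T}|^2=EQ_n .$$
Indeed, put a uniform prior on a cube of side $M$. The posterior is uniform on $\mathcal T$ whenever $z_{\rm T}$ is at distance at least 2 from the boundary. So the Bayes risk is at least $(1-4/M)^lEQ_n$, and we let $M\to\infty$.

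Comparing $c_n$ with the estimators that discard a sensor, average the sensors, or average the centers of mass of $k$ blocks, we get
$$q_{n+1}\le q_n\le 1/n,\qquad q_{kn}\le q_n/k. \tag{2}$$

The letter $C$ denotes constants that may change from line to line. They may depend on an upper bound for $l/n$, but not otherwise on $l$ or $n$.

## III. Statistics of the Possible Target Region

### A. Effect of a Boundary Sensor

Let $u\sim\sigma$ be independent of $\mathbf Z$, and imagine an extra sensor at $z_{\rm T}+u$. Define
$$K'=K_n\cap\mathcal B(y+u),\qquad P=\frac{\mathcal A(K')}{\mathcal A(K_n)},\qquad \Delta=\langle CM(K')-y,\,u\rangle .$$
Note that
$$x\in\mathcal B(y+u)\iff \langle x-y,u\rangle\ge\tfrac12|x-y|^2. \tag{3}$$
In particular $\Delta\ge0$.

**Lemma 1.** *For every $n\ge1$ and every bounded, measurable, translation invariant function $w$ of convex bodies,*
$$E\,w(K_{n+1})=(n+1)\,E\big[w(K')\,\Delta\big].$$

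*Proof.* Let $\mathcal T_+$ be the region formed by $n+1$ sensors. The divergence theorem for the field $x-c_{n+1}$ gives
$$l\,\mathcal A(\mathcal T_+)=\sum_{i=1}^{n+1}\int_{\mathcal T_+\cap\partial\mathcal B(z_i)}\langle x-c_{n+1},\,x-z_i\rangle\,dS(x).$$
Multiply by $w(\mathcal T_+)/(l\mathcal A(\mathcal T_+))$ and take expectations. The $n+1$ terms are equal by symmetry, so we evaluate the last one.

Put the origin at $c_n$. Given $K_n$, the last sensor has density $\mathcal A(K_z)/(\mathcal A(K_n)\mathcal A(\mathcal B))$ at $z$, where $K_z=K_n\cap\mathcal B(z)$. The factor $\mathcal A(K_z)$ cancels, and the term equals
$$E\,\frac1{l\,\mathcal A(\mathcal B)\mathcal A(K_n)}\int w(K_z)\int_{K_n\cap\partial\mathcal B(z)}\langle x-CM(K_z),\,x-z\rangle\,dS(x)\,dz .$$
Substitute $z=x+u$. Since the unit sphere has area $l\mathcal A(\mathcal B)$, this is $E[w(K')\Delta]$. ∎

### B. Moment Bounds

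**Lemma 2.** *If $l/n$ is bounded, then $EQ_n^2\le E|\hat c-z_{\rm T}|^4\le Cl^2/n^4$.*

*Proof.* The first inequality follows from (1) and Jensen's inequality. For the second, put $z_{\rm T}=0$, let $\bar z$ be the average of the sensors, and let $X=\sqrt l\,|\hat c|$. Since $\hat r\le1$,
$$|\hat c-\bar z|^2=\frac1n\sum_i\big(|z_i-\hat c|^2-|z_i-\bar z|^2\big)\le\frac1n\sum_i(1-|z_i|^2)+|\bar z|^2 .$$
Here $l(1-|z_i|^2)/2\le-l\log|z_i|$, which is a standard exponential variable, and $E|\bar z|^8\le C/n^4$. Hence $EX^8\le C$.

Let $V$ be the fraction of $\mathcal B$ outside the MEC, and let $U_1$ be one coordinate of a uniform point of $\mathcal B$. Then
$$V\ge1-\frac{\mathcal A(\mathcal B\cap\mathcal B(\hat c))}{\mathcal A(\mathcal B)}=\Pr\big(|U_1|\le|\hat c|/2\ \big|\ \hat c\big)\ge\frac{\min(1,X)}C,$$
because $U_1$ is symmetric and unimodal with variance at most $1/l$. Thus $X\le C(1+X)V$.

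We bound $EV^8$ by a counting argument as in [16]. Among $n+8$ sensors, call a set $A$ of eight *exposed* if all its members lie outside the MEC of the other $n$. Every MEC is determined by at most $l+1$ of its points. As long as members of $A$ remain, such a determining set must contain one of them; otherwise the current MEC would equal the MEC of the other $n$. So $A$ is obtained by eight successive deletions, with at most $l+1$ choices each. Therefore
$$EV^8\le(l+1)^8\Big/\binom{n+8}{8}\le C(l/n)^8 .$$
By Cauchy–Schwarz, $EX^4\le C(l/n)^4$. ∎

**Lemma 3.** *If $l/n$ is bounded, then $E(n\Delta)^2\le C$, and $E[n\Delta\,\mathbf 1_{S_n\le\delta}]\le C\delta$ for every $\delta>0$.*

*Proof.* We first show that $E\log^4(1/P)\le C$. Put the origin at $\bar z$. Then $\mathcal T\subset\mathcal B$, and given the configuration the target position $\xi$ is uniform on $\mathcal T$.

For $|x|<1$ and a unit vector $\omega$, let $r(x,\omega)>0$ solve $|r\omega-x|=1$. For $r\ge0$ we have $x\in\mathcal B(r\omega)$ exactly when $r\le r(x,\omega)$. Taking $\omega=(\xi+u)/|\xi+u|$, we see that $P$ is the fraction of points $x\in\mathcal T$ with $r(x,\omega)\ge r(\xi,\omega)$.

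If $\omega$ had law $\sigma$ and were independent of $\mathbf Z$, this would give $\Pr(P\le p)\le p$. Its actual conditional density with respect to $\sigma$ is the Jacobian of the radial projection,
$$\rho=\frac{|\xi+u|^l}{1+\langle\xi,u\rangle}.$$
Hence $E[P^{-1/2}/\rho]\le2$, so the positive part of $\log(P^{-1/2}/\rho)$ has bounded moments. Moreover,
$$\log\rho\le l\,|\langle\xi,u\rangle|+\tfrac l2|\xi|^2-\log\big(1-|\langle\xi,u\rangle|\big).$$
The first two terms have bounded fourth moments because $E|\xi|^8\le C/n^4$. So does the third, because $|\langle\xi,u\rangle|$ is stochastically smaller than the absolute cosine of a uniform planar angle. This proves the bound on $P$.

By Borell's lemma [17], a centered log-concave real variable $X$ of variance one satisfies $Ee^{|X|/C}\le2$. By Jensen's inequality, its mean on an event of probability $P$ is at most $C\log(2/P)$. Applied to the marginal of $K_n$ in direction $u$, this gives
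$$0\le n\Delta\le Cn\sqrt{u^{\top}\Sigma_nu}\,\log(2/P)+n|\langle y,u\rangle| .$$
Given $K_n$, both $n^2u^\top\Sigma_nu$ and $n^2\langle y,u\rangle^2$ have mean $S_n^2$, and the former has second moment at most $3S_n^4$. Both claims now follow from Cauchy–Schwarz and Lemma 2. ∎

The next lemma says that if the uncertainty is concentrated in a few directions, then one more sensor reduces the error noticeably. The idea is related to Montanari's decorrelation argument [18].

**Lemma 4.** *For every $n\ge1$,*
$$\big(E\|\Sigma_n\|_F\big)^2\le4\,(q_n-q_{n+1})\big(2q_n+3\sqrt{q_n/l}\big).$$

*Proof.* Condition on $K_n$ and put the origin at $c_n$. The next sensor $z$ is uniform on $\mathcal B(y)$. The new center of mass is $m=E[y\mid K_n,z]$, so $q_n-q_{n+1}=E|m|^2$.

Let $e$ be a unit eigenvector of $\Sigma_n$ with eigenvalue $\lambda$, and set $g=\langle z,e\rangle\mathbf 1_{|z|>1}$. The lens $\mathcal B\cap\mathcal B(y)$ is centered at $y/2$, so
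$$E[g\mid K_n,y]=\langle y,e\rangle\Big(1-\frac{\mathcal A(\mathcal B\cap\mathcal B(y))}{2\mathcal A(\mathcal B)}\Big).$$
Hence $E[\langle m,e\rangle g\mid K_n]=E[\langle y,e\rangle g\mid K_n]\ge\lambda/2$.

Every point of $\mathcal B(y)\setminus\mathcal B$ has the form $v+ty$ with $|v|=1$, $\langle v,y\rangle\ge0$ and $0<t\le1$. The Jacobian of this parametrization is $\langle v,y\rangle$. Therefore
$$E[g^2\mid K_n,y]\le2\langle y,e\rangle^2+2l\int\langle v,e\rangle^2\langle v,y\rangle_+\,\sigma(dv)\le2\langle y,e\rangle^2+\frac{3|y|}{\sqrt l}.$$
By Cauchy–Schwarz,
$$\lambda^2\le4\,E[\langle m,e\rangle^2\mid K_n]\,\big(2Q_n+3\sqrt{Q_n/l}\big).$$
Sum over an eigenbasis, take square roots and expectations, and apply Cauchy–Schwarz once more. ∎

## IV. On the Least Mean Square Error

### A. Known Detection Radius

Let $(t_i,u_i)$ be a Poisson process with intensity $l\,dt\,\sigma(du)$, $t>0$, and let
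$$Z_l=\{x:\langle x,u_i\rangle\le t_i\text{ for all }i\}.$$
For fixed $l$, the body $n(\mathcal T-z_{\rm T})$ converges in distribution to $Z_l$ in the Hausdorff metric [5]. The polytope $Z_l$ is simple and has $2^{-l}l!\,\mathcal A(\mathcal B)^2$ vertices on average [19, Sec. 10.4]. Let $f_l$ be its mean number of facets. Then $f_2=\pi^2/2$ and, by Euler's formula, $f_3=2+2\pi^2/3$.

**Theorem 1.** *For every fixed $l\ge2$, the limit $\kappa_l=\lim_{n\to\infty}n^2q_n$ exists, and*
$$\kappa_l\ge\frac{12\,l}{\pi^2}\Big(1+\frac1{f_l}\Big).$$

*Proof.* Write $Z=Z_l$. By Lemma 2, $n^2Q_n$ is uniformly integrable, so $\kappa_l=EQ(Z)$. The uniformity of $y$ passes to the limit: if $x$ is a uniform point of $Z$, then $Z-x$ has the same law as $Z$.

Let $F_u$ be the distribution function of $\langle x,u\rangle$ given $Z$. Divide $Z$ into pyramids over its facets, with apex $CM(Z)$. Their relative volumes sum to one. Mecke's formula [19, Sec. 3.2] turns the expectation of this sum into
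$$1=E\int\sigma(du)\int_0^\infty\frac{F_u'(t)}{F_u(t)}\cdot\frac{\int_{-\infty}^tF_u}{F_u(t)}\,dt .$$
The first factor is the area of the added facet divided by the volume of the cut polytope. The second is the height of its pyramid.

Now replace $Z$ by $Z-x$ and average over $x$. The restriction $t>0$ becomes $t>\langle x,u\rangle$, which has probability $F_u(t)$. Fubini's theorem then gives
$$1=E\int\sigma(du)\int_{\mathbb R}-F_u\log F_u\,dt .$$
Add the same identity for $-u$ and integrate by parts:
$$2=E\int\sigma(du)\int_0^1F_u^{-1}(p)\log\frac p{1-p}\,dp .$$
The inner integral is the covariance of $\langle x,u\rangle$ with a standard logistic variable, whose variance is $\pi^2/3$. It is therefore at most $\pi\sqrt{u^\top\Sigma(Z)u/3}$, an inequality known from [20]. Averaging over $u$ yields
$$E\sqrt{Q(Z)}\ge\sqrt{12\,l}/\pi. \tag{4}$$

Let $f$ be the number of facets of $Z$, and let $\Lambda=l\int\max_{x\in Z}\langle x,u\rangle\,\sigma(du)$. Given $f=k$, the facet parameters have a density proportional to $e^{-\Lambda}$ on a scale invariant set, and $\Lambda$ is homogeneous of degree one in $(t_1,\dots,t_k)$. Hence, given $f=k$, the variable $\Lambda$ is Gamma$(k)$ and independent of $Z/\Lambda$ (see [21]). Write $\sqrt{Q(Z)}=\Lambda Y$. Then
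$$\big(E\sqrt{Q(Z)}\big)^2=(E[fY])^2\le E[f(f+1)Y^2]\;E\frac f{f+1}\le\kappa_l\,\frac{f_l}{f_l+1}.$$
Together with (4), this proves the theorem. ∎

We now let the dimension grow. For $\beta\ge0$ define
$$\Psi_\beta(s)=s\,E\,h(G+\beta s),\qquad s\ge0 .$$
The function $h$ is positive, increasing and 1-Lipschitz, and $h(x)>x$. So $\Psi_\beta$ increases strictly from 0 to $\infty$. The equation
$$\Psi_\beta(s_\beta)=1 \tag{5}$$
thus has a unique root, which is continuous in $\beta$, and $s_0=1/J$. From $a<Eh(G+a)\le a+J$ for $a\ge0$ we also get
$$1-J/\sqrt\beta\le\beta s_\beta^2<1\qquad(\beta>0). \tag{6}$$

**Theorem 2.** *As $l\to\infty$, uniformly over all $n\ge1$,*
$$q_n=(1+o(1))\,\frac{l\,s_{l/n}^2}{n^2}.$$
*In particular, $\kappa_l/l\to1/J^2$.*

*Proof.* It suffices to consider sequences with $l\to\infty$ and $l/n\to\beta\in[0,\infty]$. In Steps 1–3 we assume $\beta<\infty$.

*Step 1: no direction dominates.* By Lemma 2, $q_j\le Cl/n^2$ for $j\ge n/2$. Since $q_j$ is nonincreasing, on each side of $n$ there is an index $j$ within $\lceil n/\sqrt l\rceil$ of $n$ such that
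$$q_j-q_{j+1}\le Cl^{3/2}/n^3. \tag{7}$$
Both indices are $n(1+o(1))$, and their errors enclose $q_n$. We may therefore assume that $n$ itself satisfies (7). Lemma 4 then shows that
$$\varepsilon_n=\frac{n^2}l\|\Sigma_n\|_F\quad\text{satisfies}\quad E\varepsilon_n\le Cl^{-1/4}.$$

*Step 2: the limit of $\Delta$.* Fix a deterministic sequence of bodies $K_n$ with $S_n\to s\in(0,\infty)$ and $\varepsilon_n\to0$. We claim that, in distribution,
$$n\Delta\to s\big(h(G+\beta s)-G\big),\qquad \frac{n^2}lQ(K')\to s^2. \tag{8}$$

Let $x_0=y,x_1,x_2,\dots$ be independent and uniform on $K_n$, and put $\tilde x_j=nx_j/\sqrt l$. By the theorem of Lee and Vempala [22], every log-concave law with covariance $\Sigma$ satisfies $\operatorname{Var}F\le C\|\Sigma\|_F\,E|\nabla F|^2$ for smooth $F$, with a universal $C$. Hence
$$\operatorname{Var}|\tilde x_j|^2\le C\varepsilon_nS_n^2,\qquad E\langle\tilde x_i,\tilde x_j\rangle^2=\varepsilon_n^2\quad(i\ne j).$$
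So the Gram matrix of any fixed number of the $\tilde x_j$ tends to $s^2I$ in probability.

Writing $u$ as a normalized Gaussian vector, we conclude that the variables $X_j=n\langle x_j,u\rangle$ converge jointly to $sG_j$, where $G_0=G,G_1,\dots$ are independent standard normals. Also $\frac n2|x_j-y|^2\to\beta s^2$ for $j\ge1$. By (3), the indicators $I_j$ of $x_j\in K'$ converge, jointly with the $X_j$, to the indicators of $G_j\ge G+\beta s$.

Given $(y,u)$, the means of $I_j$ and $(X_j-X_0)I_j$ are $P$ and $Pn\Delta$. They differ from the averages over $1\le j\le k$ by $O(k^{-1/2})$ in $L^2$, uniformly along the sequence, and the same holds in the limit. Therefore
$$(P,\;Pn\Delta)\to\big(1-\Phi(G+\beta s)\big)\cdot\big(1,\;s(h(G+\beta s)-G)\big).$$
This proves the first part of (8) and shows that $1/P$ is tight.

Restricting the uniform law from $K_n$ to $K'$ changes the mean of $|\tilde x|^2$ by at most $(C\varepsilon_nS_n^2/P)^{1/2}$. It moves the mean of $\tilde x$ by at most $(\varepsilon_n/P)^{1/2}$. This proves the second part.

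*Step 3: the limit of $S_n$ is constant.* By Lemma 2, $S_n$ and $S_{n+1}$ have bounded fourth moments. Pass to a subsequence along which they converge in distribution to $S$ and $S_+$. By (7),
$$ES^2=ES_+^2=\lim n^2q_n/l .$$

By Skorokhod's representation we may assume $(S_n,\varepsilon_n)\to(S,0)$ almost surely. Apply Lemma 1 to a bounded continuous function $w$ of $(n+1)\sqrt{Q/l}$. On the event $S>0$, use (8) and the uniform integrability in Lemma 3. By the second bound in Lemma 3, the event $S=0$ contributes nothing in the limit. We obtain
$$E\,w(S_+)=E\big[w(S)\Psi_\beta(S)\big].$$
By monotone convergence this also holds for $w(s)=s^2$. Thus $E\Psi_\beta(S)=1$ and $E[S^2\Psi_\beta(S)]=ES^2$, so that
$$E\big[(S^2-s_\beta^2)(\Psi_\beta(S)-1)\big]=0 .$$
The integrand is positive unless $S=s_\beta$. Hence $S=s_\beta$ almost surely, and $n^2q_n/l\to s_\beta^2$.

*Step 4: few sensors.* Let $l/n\to\infty$. In view of (6), we must show $nq_n\to1$. By (2), $nq_n\le1$. Fix $\beta>0$ and put $N=n\lceil l/(\beta n)\rceil$, so that $l/N\to\beta$. By (2) and Step 3,
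$$nq_n\ge Nq_N\to\beta s_\beta^2 .$$
Let $\beta\to\infty$ and use (6).

Finally, the statement on $\kappa_l$ follows from the uniformity by letting $n\to\infty$ first. ∎

### B. Unknown Detection Radius

We first analyze the MEC, which will serve as a pilot estimator. For $\beta\ge0$, $a\ge0$ and real $b$, define
$$W(a,b)=\int_0^\infty e^{-\beta t}\,E(b-t-aG)_+^2\,dt,\qquad \mathcal C=\{(a,b):W(a,b)\le a^2\}.$$

**Lemma 5.** *The function $b-\beta a^2/2$ has a unique maximizer $(a_\beta,b_\beta)$ on $\mathcal C$, and $a_\beta>0$. Moreover,*
$$a_0=\frac1{t_0\Phi(t_0)+\phi(t_0)},$$
*where $t_0$ is the unique positive root of $t^3\Phi(t)=(1-t^2)\phi(t)$.*

*Proof.* Since $W(a,a)=O(a^3)$ as $a\to0$, the supremum is positive. Points of $\mathcal C$ with $a=0$ have $b\le0$, so any maximizer has $a>0$.

Let $\beta>0$. Jensen's inequality gives $W\ge e^{-\beta}(b-1)_+^2$, so the part of $\mathcal C$ where the objective is nonnegative is compact. The set $\mathcal C$ is convex because $\sqrt W$ is convex. Strict concavity of the objective in $a$ then gives uniqueness.

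Let $\beta=0$, put $b=ta$, and write $M_k(t)=E(t-G)_+^k$. The constraint becomes $a\le3/M_3(t)$, so we must maximize $t/M_3(t)$ over $t>0$. This function vanishes at both ends. Since
$$M_3=(t^3+3t)\Phi+(t^2+2)\phi,$$
its stationary points solve $t^3\Phi=(1-t^2)\phi$. This equation has exactly one positive root, by monotonicity of both sides on $(0,1)$. At that root $M_3=3(t\Phi+\phi)$. ∎

Denote the maximum value by $d_\beta$.

**Theorem 3.** *If $l\to\infty$ and $l/n\to\beta<\infty$, then*
$$\frac{n\,|\hat c-z_{\rm T}|}{R\sqrt l}\to a_\beta\ \text{ in }L^2,\qquad n\Big(1-\frac{\hat r}R\Big)\to d_\beta\ \text{ in probability}.$$

*Proof.* We use Gordon's inequality [23] in the manner of Stojnic [24]. In the form given in [25], it states the following. For compact sets, a continuous $\psi$, a real $c$, a standard Gaussian matrix $\mathbf G$, and independent standard Gaussian vectors $\gamma,\gamma'$,
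$$\Pr\Big(\min_x\max_v\,[\langle v,\mathbf Gx\rangle+\psi(x,v)]<c\Big)\le2\Pr\Big(\min_x\max_v\,[\,|x|\langle\gamma,v\rangle+|v|\langle\gamma',x\rangle+\psi(x,v)]\le c\Big). \tag{9}$$

*Step 1: linear constraints.* Put $z_{\rm T}=0$ and write $z_i=|z_i|\,g_i/|g_i|$, where the $g_i$ are standard Gaussian vectors independent of the radii. Describe a ball $\mathcal B_r(c)$ by
$$x=nc/\sqrt l,\qquad b=\tfrac n2(1-r^2+|c|^2).$$
Put $e_i=\frac n2(1-|z_i|^2)$ and $\zeta_i=|g_i|/(\sqrt l\,|z_i|)$. The ball contains $z_i$ exactly when $\sqrt l\langle z_i,x\rangle\ge b-e_i$, that is,
$$\langle g_i,x\rangle\ge\zeta_i(b-e_i). \tag{10}$$
The MEC is the feasible pair $(\hat x,\hat b)$ that maximizes $\frac n2(1-r^2)=b-\frac l{2n}|x|^2$.

For bounded $(x,b)$ and large $l$, only the indices in $I=\{i:e_i\le l^{3/4}\}$ can violate (10). Each $e_i$ has density $\frac ln(1-2t/n)^{l/2-1}\le l/n$ on $[0,n/2]$. So $E|I|\le l^{7/4}$, and Gaussian concentration gives $\max_{i\in I}|\zeta_i-1|\to0$ in probability. Below, "w.h.p." means with probability tending to one.

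*Step 2: feasibility.* Fix $a>0$, $b$ and $|\tau|<1$. Put $\nu_i=b-e_i+\tau|b-e_i|$ for $i\in I$, and let $\mathbf G$ have rows $g_i$, $i\in I$. Define $W_\tau$ as $W$ with $b-t$ replaced by $b-t+\tau|b-t|$. It is continuous in $(a,b,\tau)$. We have
$$l^{-1}|(\nu-a\gamma)_+|^2\to W_\tau(a,b)$$
in probability, because the mean converges by dominated convergence and the variance is $O(1/l)$.

Apply (9) conditionally on the radii, with $|x|=a$ and with $v$ ranging over nonnegative unit vectors.

(i) Suppose $W_\tau(a,b)>a^2$. The comparison value for $\min_x\max_v\langle v,\nu-\mathbf Gx\rangle$ is w.h.p. $|(\nu-a\gamma)_+|-a|\gamma'|$, which tends to $+\infty$. So w.h.p. no $x$ with $|x|=a$ satisfies $\mathbf Gx\ge\nu$.

(ii) Suppose $W_\tau(a,b)<a^2$. The comparison value for $\min_v\max_x\langle v,\mathbf Gx-\nu\rangle$ is at least $a|\gamma'|-|(\nu-a\gamma)_+|$, which tends to $+\infty$. So w.h.p. the compact convex set $\{\mathbf Gx-\nu:|x|\le a\}$ cannot be strictly separated from the nonnegative orthant. Hence some $x$ with $|x|\le a$ satisfies $\mathbf Gx\ge\nu$.

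*Step 3: limit points lie in $\mathcal C$.* For each $\delta>0$, the number of indices with $e_i\le\delta$ is w.h.p. at least a constant times $l$. The average of their vectors $g_i$ therefore has bounded norm w.h.p. Averaging (10) over them shows that w.h.p. all feasible pairs satisfy
$$b\le\delta+C_\delta|x|. \tag{11}$$
Since $\hat b\ge0$, Lemma 2 and (11) show that $(|\hat x|,\hat b)$ is tight.

Let $(a,b)\notin\mathcal C$. If $a=0$, then $b>0$, and (11) excludes a neighborhood of $(a,b)$. If $a>0$, choose $\tau>0$ with $W_{-\tau}(a,b-\tau)>a^2$. Suppose that a feasible pair $(x,b')$ has $(|x|,b')$ close enough to $(a,b)$. Then w.h.p.
$$\big\langle g_i,\,ax/|x|\big\rangle\ge b-\tau-e_i-\tau|b-\tau-e_i|\qquad(i\in I),$$
which (i) excludes. Hence every limit law of $(|\hat x|,\hat b)$ is supported on $\mathcal C$.

*Step 4: the optimum is reached.* For $b<b_\beta$, choose $\tau>0$ with $W_\tau(a_\beta,b)<a_\beta^2$. By (ii), w.h.p. there is a feasible pair $(x,b)$ with $|x|\le a_\beta$. So under every limit law the objective is at least $d_\beta$. By Lemma 5, that law is concentrated at $(a_\beta,b_\beta)$. This gives both limits in probability, and Lemma 2 upgrades the first to $L^2$. ∎

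**Theorem 4.** *As $l\to\infty$, $q_n^{\rm u}/q_n\to1$ uniformly over all $n\ge1$.*

*Proof.* Again let $l/n\to\beta\in[0,\infty]$. If $\beta=\infty$, the average of the sensors suffices, by Theorem 2 and (6). Let $\beta<\infty$, and fix $\eta,\epsilon\in(0,1)$.

*The estimator.* Compute the MEC $(\hat c,\hat r)$ of the first $k=\lceil\eta n\rceil$ sensors, and let $\mathbf Z'$ be the remaining sensors. Put
$$v=a_{\beta/\eta}/k,\qquad \hat R=\hat r\Big(1+\frac{d_{\beta/\eta}+\epsilon}k\Big).$$
Let $N(c,r)$ and $M(c,r)$ be the total mass and the center of mass of the weight
$$\exp\Big(-\frac{|x-c|^2}{2v^2r^2}\Big)\,\mathbf 1_{x\in\mathcal T(\mathbf Z',r)}. \tag{12}$$
The estimate is the projection of $M(\hat c,\hat R)$ onto the ball of radius $2v\hat r\sqrt l$ around $\hat c$. If the mass is zero, the estimate is $\hat c$. This rule commutes with shifts and scalings, so we may evaluate it at $R=1$.

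*A good event.* Put $r_+=1+2\epsilon/k$. By Theorem 3, w.h.p. $1\le\hat R\le r_+$ and the ball just mentioned contains $z_{\rm T}$. On this event the projection can only reduce the error. The complement contributes $o(l/n^2)$ to the MSE, by Lemma 2.

*A Gaussian substitute for the pilot.* The direction $\omega$ of $\hat c-z_{\rm T}$ is uniform. Let $Y=z_{\rm T}+v\chi\omega$, where $\chi$ is an independent chi variable with $l$ degrees of freedom. Then $Y$ is normal with mean $z_{\rm T}$ and covariance $v^2I$, and it is independent of $\mathbf Z'$. By Theorem 3,
$$E|Y-\hat c|^2=o(l/n^2).$$
Also, $M(Y,1)$ is Pitman's estimator based on $(Y,\mathbf Z')$, so its MSE is at most $q_{n-k}$.

*Stability of $M$.* By the Brascamp–Lieb inequality [26], restricting a Gaussian law to a convex set does not increase its covariance. So the normalized weight (12), and each of its exponential tilts, has covariance at most $v^2r^2I$. This has two consequences.

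First, $M(\cdot,r)$ is 1-Lipschitz, because its Jacobian is this covariance divided by $v^2r^2$.

Second, the centered moment generating function at $\lambda$ is at most $\exp(v^2r^2|\lambda|^2/2)$. By Jensen's inequality, any law whose density relative to the normalized weight is at most $L$ has its mean within $vr\sqrt{2\log L}$ of $M(c,r)$.

The weight (12) increases pointwise with $r$. On the good event we therefore have
$$|M(\hat c,\hat R)-M(Y,1)|\le|\hat c-Y|+vr_+\sqrt{2\log L},\qquad L=\frac{N(Y,r_+)}{N(Y,1)}.$$

Up to a constant factor, $N(Y,r)/r^{l(n-k+1)}$ is the joint density of the differences $z_i-Y$, $i>k$, when all errors are scaled by $r$. A likelihood ratio has mean at most one, so
$$E\log L\le\log EL\le l(n-k+1)\log r_+\le2\epsilon l/\eta .$$

Altogether,
$$\sqrt{q_n^{\rm u}}\le\sqrt{q_{n-k}}+\big(C_{\beta,\eta}\sqrt\epsilon+o(1)\big)\frac{\sqrt l}n .$$
Let $l\to\infty$, then $\epsilon\to0$, then $\eta\to0$. Theorem 2 and the continuity of $s_\beta$ finish the proof. ∎

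## V. Sub-Optimum Estimators in High Dimensional Space

**Theorem 5.** *If $l\to\infty$ and $l/n\to\beta<\infty$, then the MSE of the center of the MEC, divided by $R^2q_n^{\rm u}$, tends to $a_\beta^2/s_\beta^2>1$. For $\beta=0$ this limit is*
$$\Big(\frac J{t_0\Phi(t_0)+\phi(t_0)}\Big)^2\approx1.28 .$$

*Proof.* The limit follows from Theorems 2–4, and its value at $\beta=0$ from Lemma 5. It remains to prove that $a_\beta>s_\beta$.

Let $\phi_a$ be the density of $aG$, and put
$$\psi(x)=(b-x)_+,\qquad p(x)=\int_0^\infty e^{-\beta t}\phi_a(x-t)\,dt=\frac{a\,\phi_a(x)}{h(\beta a-x/a)}.$$
Then $W=\int\psi^2p$, $\;p'+\beta p=\phi_a$ and $\partial_ap=ap''$. Consequently
$$\partial_bW=2\int\psi p,\qquad \partial_aW=2a\int\psi p'.$$

At $(a,b)=(a_\beta,b_\beta)$ the constraint is active, so $W=a^2$. Stationarity along the constraint reads $\partial_aW+\beta a\,\partial_bW=2a$, that is, $\int\psi\phi_a=1$. By Cauchy–Schwarz,
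$$1=\Big(\int\psi\phi_a\Big)^2<\int\psi^2p\int\frac{\phi_a^2}p=a\,E\,h(G+\beta a)=\Psi_\beta(a).$$
The inequality is strict because $\psi$ vanishes on a half line and $\phi_a/p$ does not. Since $\Psi_\beta$ is increasing, (5) gives $a_\beta>s_\beta$. ∎

**Remark 1.** The average of the detecting sensors has MSE $R^2l/((l+2)n)$. By Theorem 2 and (6), it is asymptotically optimal as $l\to\infty$ if and only if $n/l\to0$.

**Remark 2.** For $\beta>0$, expanding $\int(p'+\beta p)^2/p$ turns (5) into $\beta s^2(1+\mathcal I)=1$. Here $\mathcal I$ is the Fisher information of the sum of $\beta sG$ and an independent standard exponential variable. So the least error obeys a Cramér–Rao type formula in which the detection boundary is blurred by the estimation error itself. This is the link with the equations of [11], [12].

## VI. Numerical Values

The table lists limits of $n^2\,\mathrm{MSE}/(lR^2)$ for dense networks, where $n/l\to\infty$. The entries are evaluations of the formulas above, with $t_0\approx0.639$.

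| Dimension | Quantity | Value |
|---|---|---|
| $l=2$ | Lower bound of Theorem 1 | 1.462 |
| $l=3$ | Lower bound of Theorem 1 | 1.357 |
| $l\to\infty$ | Lower bound of Theorem 1 | 1.216 |
| $l\to\infty$ | Center of mass, $R$ known | 1.226 |
| $l\to\infty$ | Best estimator, $R$ unknown | 1.226 |
| $l\to\infty$ | Center of the MEC | 1.574 |

As a check at the other extreme, on the line the center of mass is the midrange, and $q_n=2/((n+1)(n+2))$. The formula of Theorem 1 gives $18/\pi^2\approx1.82$ there, against the true value 2.

## VII. Conclusion

An exact identity for a sensor on the detection boundary was used in place of the unavailable Cramér–Rao bound. In every fixed dimension it gives an explicit lower bound on the worst case MSE of all estimators as $n\to\infty$. In high dimension it gives the asymptotically exact least MSE for every number of detecting sensors. In that limit the radius need not be known. For dense networks in high dimension, the MSE of the center of the MEC can be reduced by a factor of about 1.28 and no further. The exact values of $\kappa_2$ and $\kappa_3$, and the cost of an unknown radius in a fixed dimension, are not determined here.

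## References

[1] A. Shoari and A. Seyedi, "On the existence of an MVU estimator for target localization with censored, noise free binary detectors," arXiv:1505.04512, 2015.

[2] A. Shoari, "On the definition and existence of an MVU estimator for target location estimation," arXiv:1508.02341, 2015.

[3] N. Shrivastava, R. Mudumbai, U. Madhow and S. Suri, "Target tracking with binary proximity sensors," *ACM Trans. Sensor Networks*, vol. 5, 2009.

[4] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, 1939.

[5] A. Marynych and I. Molchanov, "Facial structure of strongly convex sets generated by random samples," *Adv. Math.*, vol. 395, 2022.

[6] J. Richey and A. Sarkar, "Intersections of random sets," *J. Appl. Probab.*, vol. 59, 2022.

[7] N. Henze and M. Klatt, "Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples," arXiv:2611.09726, 2026.

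[8] N. Henze, "Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls," arXiv:2611.23402, 2026.

[9] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, 2016.

[10] S. Gupta, J. C. H. Lee and E. Price, "High-dimensional location estimation via norm concentration for subgamma vectors," *Proc. ICML*, 2023.

[11] D. Bean, P. J. Bickel, N. El Karoui and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[12] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[13] M. Opper and D. Haussler, "Generalization performance of Bayes optimal classification algorithm for learning a perceptron," *Phys. Rev. Lett.*, vol. 66, 1991.

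[14] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning*. Cambridge Univ. Press, 2001.

[15] S. Amari, "A universal theorem on learning curves," *Neural Networks*, vol. 6, 1993.

[16] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, 1995.

[17] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[20] I. Klein, B. Mangold and M. Doll, "Cumulative paired φ-entropy," *Entropy*, vol. 18, 2016.

[21] J. Møller and S. Zuyev, "Gamma-type results and other related properties of Poisson processes," *Adv. Appl. Probab.*, vol. 28, 1996.

[22] Y. T. Lee and S. Vempala, "Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing," *Ann. of Math.*, vol. 199, 2024.

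[23] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[24] M. Stojnic, "Another look at the Gardner problem," arXiv:1306.3979, 2013.

[25] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *Proc. COLT*, 2015.

[26] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.
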